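\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dimension Dependence for Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown linear dynamical system with Gaussian noise and a known convex Lipschitz cost, and measure regret against disturbance-feedback controllers. For state dimension $d_x$ and control dimension $d_u$, Plevrakis and Hazan obtained regret $d_xd_u(d_x+d_u)\sqrt T+(d_x+d_u)^{6.5}$, up to logarithms and system constants. We give a polynomial-time algorithm with regret $d_u\sqrt T+(d_x+d_u)^{4.5}$, and a lower bound of $d_u\sqrt T$. The optimal leading term therefore does not depend on the dimension of the state. The algorithm samples models around an estimate that stays frozen during each epoch. Its analysis rests on showing that one linear functional describes the effect of model error on all policies at once. We also show that under adversarial disturbances the optimal regret rises to $T^{2/3}$.
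\end{abstract}

\section{Introduction}

We ask how the price of controlling an unknown linear dynamical system grows with the size of the system. The state $x_t\in\R^{d_x}$ starts at $x_1=0$ and follows
\[
x_{t+1}=A_*x_t+B_*u_t+w_t,
\]
where $u_t\in\R^{d_u}$ is chosen by the learner and the disturbances $w_t$ are independent $N(0,I)$ vectors. The learner sees the states but not the matrices $A_*,B_*$. At each step it pays $c(x_t,u_t)$, for a known convex function $c$. It competes with a class $\mM$ of disturbance-feedback controllers (DFCs), which play $u_t=\sum_{i=0}^{H-1}M_iw_{t-1-i}$. If $J(M)$ denotes the long-run expected cost per step of $M$, the regret is
\[
R_T=\sum_{t=1}^Tc(x_t,u_t)-T\min_{M\in\mM}J(M).
\]

Let $n=d_x+d_u$. Plevrakis and Hazan \cite{PH} gave the first efficient algorithm with $\sqrt T$ regret for this problem. Its leading term is $d_xd_un\sqrt T$, which is $n^3\sqrt T$ when the dimensions are comparable, and they asked whether this can be reduced. Our main result reduces it to $d_u\sqrt T$, which is optimal.

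\subsubsection*{Beyond spanners and optimism: where the dimension is lost}
There are two sources of loss. The first is computational. Optimistic planning is a nonconvex problem, and its tractable substitutes, barycentric spanners \cite{PH} and entrywise bonuses \cite{CCKa,CCKb}, lose polynomial factors in the number of policy parameters. We use random perturbations instead. Within an epoch our policies are chosen without looking at that epoch's data. The estimation error is then essentially Gaussian, and a perturbation that is only logarithmically larger dominates it.

The second source is statistical, and it also affects the usual analysis of exact optimism. That analysis pays for the error in predicting the whole next state, which has $d_x$ coordinates. We show that, to first order, only one fixed linear functional of this error matters. This holds even if $c$ is not smooth and the best policy is far from unique.

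\subsection{Statement of results}
Below, $C$ is a polynomial in the stability and policy-class parameters of Section~\ref{sec:setup}. It does not involve the dimensions.

\begin{theorem}[informal]
Algorithm~\ref{alg:main} runs in polynomial time and, with high probability, has regret
\[
R_T\le\tO(C)\cdot\big(d_u\sqrt T+n^{4.5}\big).
\]
\end{theorem}

\begin{theorem}[informal]
Let $d_x\ge2$. For large $T$, every algorithm with bounded controls has expected regret $\Omega(d_u\sqrt T)$ on some system with $C=O(1)$. If $d_u\le d_x$, the same holds with no restriction on the controls.
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. Both \cite{PH} and \cite{CCKa} also ask whether $\sqrt T$ regret is possible under adversarial disturbances. Theorem~\ref{thm:adv} shows that in the standard nonstochastic model it is not.

\subsection{Prior work}
\paragraph{Convex costs:} The DFC parameterization is from \cite{ABHKS}, and our setting is that of \cite{PH}. Cassel, Cohen and Koren later gave gradient-based algorithms with $\mathrm{poly}(n)\sqrt T$ regret for stochastic \cite{CCKa} and adversarial \cite{CCKb} costs. Their cost models are more general than ours, but already for $A_*=0$ the bound in \cite{CCKa} grows as $d_xd_u\sqrt T$. In an episodic model with bounded costs, the bound of Kakade et al.\ \cite{KKLOS} specializes to $n\sqrt T$ for linear systems. It requires an oracle for optimistic planning, which is NP-hard in general. Our leading term improves on this rate as well.

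\paragraph{LQR:} For quadratic costs, $\sqrt T$ regret was obtained in \cite{AS}, and efficiently in \cite{CKM,MTR}. Simchowitz and Foster \cite{SF} found the optimal rate $\sqrt{d_u^2d_xT}$, and \cite{PSAB} studies bounds that avoid the ambient dimension. These analyses depend on the quadratic structure.

\paragraph{Randomized exploration and experimental design:} Our algorithm is a variant of linear Thompson sampling \cite{AG,AL}. Its usual guarantee in dimension $d$ is $d^{3/2}\sqrt T$, improved to $d\sqrt T$ for curved action sets in \cite{AJP}. We borrow several further devices: keeping the most optimistic of several samples \cite{AJ}, keeping the design independent of the noise \cite{Auer}, replacing a bonus by linear terms \cite{DHK,CCKa}, and switching policies only when a determinant grows \cite{AS}. The width that we track is a version of the gap-weighted Gaussian width of Wagenmaker, Katz-Samuels and Jamieson \cite{WKJ}. They optimize it explicitly, whereas we never compute it.

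\paragraph{System responses:} We describe policies by their closed-loop responses, as in system level synthesis \cite{WMD}. The change-of-model formula in Lemma~\ref{lem:transport} comes from that literature \cite{MWA}.

\paragraph{Adversarial disturbances:} The known upper bounds for unknown systems are $T^{2/3}$ for convex costs \cite{HKS,SSH} and $\sqrt T$ for strongly convex costs \cite{Sim}. Our lower bound adapts the construction of Dekel, Ding, Koren and Peres \cite{DDKP} for bandits with switching costs.

\subsection{Paper organization}
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:warmup} explains the exploration rule on a linear bandit. Section~\ref{sec:main} contains the algorithm and its analysis, with three technical proofs placed in the appendix. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:ext} treats locally Lipschitz costs and adversarial disturbances.

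\section{Notation, assumptions and policy class}\label{sec:setup}
\paragraph{Notation.} For matrices, $\|\cdot\|$ is the spectral norm and $\ip XY=\tr(X^TY)$. We write $z_t=(x_t;u_t)\in\R^n$ and $\Theta_*=(A_*\ B_*)$. The notation $\tO$ hides powers of logarithms of the parameters.

\medskip
Our assumptions are those of \cite{PH}. The constants $\kappa,\beta,G\ge1$ and $\gamma\in(0,1]$ are known.

\begin{assumption}\label{as:sys}
$A_*$ is $(\kappa,\gamma)$-strongly stable, that is, $A_*=SA'S^{-1}$ with $\|A'\|\le1-\gamma$ and $\|S\|,\|S^{-1}\|\le\kappa$. Hence $\|A_*^i\|\le\kappa^2(1-\gamma)^i$. Also, $\|B_*\|\le\beta$.
\end{assumption}

\begin{assumption}\label{as:cost}
The cost $c$ is convex and $1$-Lipschitz, and its values and subgradients can be queried offline.
\end{assumption}

The policy class is $\mM=\{(M_0,\dots,M_{H-1}):\sum_i\|M_i\|\le G\}$. Increasing $H$ only enlarges the class, so for the upper bound we assume $H\ge2/\gamma$. The choice in \cite{PH} is $H=\tO(1/\gamma)$. For a large absolute constant $C_0$, we set
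\begin{gather*}
K=200\kappa^2\beta G/\gamma,\qquad \ell=\lceil C_0\log(nTHK)\rceil,\qquad L=H\ell,\\
\lambda=\lceil\ell^7K^4L^3n^4\rceil,\qquad \sigma=(nL)^{-1/2},\qquad \delta=1/20,\qquad \epsilon_0=1/(80K^2).
\end{gather*}
A quantity is \emph{negligible} if it is at most $e^{-\Omega(\ell)}$ times a fixed polynomial in $n,T,H,K,\ell$. Taking $C_0$ large makes it smaller than any prescribed inverse polynomial. \emph{With high probability} means that the failure probability is negligible, so union bounds over polynomially many events are harmless.

We use two classical facts about Gaussian measures.

\begin{fact}[concentration, see \cite{Led}]\label{f:conc}
If $f$ is $a$-Lipschitz and $\eta\sim N(0,I)$, then $f(\eta)$ exceeds its mean by more than $av$ with probability at most $e^{-v^2/2}$. The same holds with a median in place of the mean.
\end{fact}

In particular, with high probability a centered Gaussian vector $y$ satisfies $\|y\|^2\le\ell\,\E\|y\|^2$. A standard Gaussian matrix with at most $n$ rows and columns has expected norm at most $2\sqrt n$, so with high probability its norm is at most $\sqrt{\ell n/8}$.

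\begin{fact}[Anderson's inequality \cite{And}]\label{f:and}
If $\Sigma\preceq\Sigma'$, every symmetric convex set is at least as likely under $N(0,\Sigma)$ as under $N(0,\Sigma')$.
\end{fact}

\section{Warmup: $A_*=0$ and a linear cost}\label{sec:warmup}
This section isolates the exploration rule and is not needed later. Let $A_*=0$, $d_x=1$, $c(x,u)=x$ and $B_*=b_*^T$ with $\|b_*\|\le1$. Controls lie in a compact subset $\mathcal U$ of the unit ball that contains the standard basis, and we compete with the best fixed $u_*\in\mathcal U$. This is a linear bandit with gaps $g(u)=\ip{b_*}{u-u_*}$.

Epoch $r=0,1,\dots$ plays each basis vector once and sets $V_1=I$. If $r\ge1$, it then draws $\eta_j\sim N(0,I)$ for $j=1,\dots,2^r$ and plays
\[
u_j\in\arg\min_{u\in\mathcal U}\ip{\widehat b_{r-1}+8V_j^{-1/2}\eta_j}{u},\qquad V_{j+1}=V_j+u_ju_j^T.
\]
Finally, $\widehat b_r$ is the least-squares estimate from this epoch alone. The covariance changes at every step, while the center is frozen.

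\begin{proposition}
The expected regret of this rule is $\tO(d_u\sqrt T)$.
\end{proposition}

\begin{proof}
Let $\omega(V)=\E\max_u[\ip{8V^{-1/2}\eta}u-2g(u)]$. It is nonnegative and, by Jensen's inequality, nonincreasing in $V$. Let $\omega_r$ be its expectation at the final matrix $V$ of epoch $r$. The controls of an epoch are independent of its noise, so given $V$ we have $\widehat b_r-b_*\sim N(0,V^{-1})$. The quantity
\[
e_r=\max_u\big[\,|\ip{\widehat b_r-b_*}{u-u_*}|-g(u)/4\,\big]
\]
is at most the sum of its two one-sided versions, which are nonnegative and have mean $\omega_r/8$ each. Thus $\E e_r\le\omega_r/4$. Comparing $u_j$ with an arbitrary $u$ gives
\[
\tfrac34g(u_j)+\max_u\big[-\ip{8V_j^{-1/2}\eta_j}u-2g(u)\big]\le8\|\eta_j\|\,\|V_j^{-1/2}u_j\|+2e_{r-1}.
\]
Given the past, the maximum has mean $\omega(V_j)\ge\omega(V)$. Also $\sum_j\|V_j^{-1/2}u_j\|^2\le2\log\det V=\tO(d_u)$. Let $\bar g_r$ be the expected average of $g(u_j)$. Averaging over $j$ and using Cauchy--Schwarz,
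\[
\tfrac34\bar g_r+\omega_r\le\tO(d_u2^{-r/2})+\tfrac12\omega_{r-1}.
\]
Since $\omega_0\le8\sqrt{d_u}$, induction gives $\bar g_r,\omega_r=\tO(d_u2^{-r/2})$. The basis vectors cost at most $2d_u$ per epoch, and summing over epochs proves the claim.
\end{proof}

One inequality thus bounds both the regret of an epoch and the error of the estimate it produces. The general proof has the same form.

\section{General case}\label{sec:main}

\subsection{Policies and system responses}\label{sec:resp}
We write a sequence of matrices as a formal series $X=\sum_{i\ge0}X_iq^i$, where $q$ is a delay of one step. The norm
\[
\|X\|_H=\sum_ie^{i/H}\|X_i\|
\]
is submultiplicative, and $\|q\|_H\le2$. \emph{Unless stated otherwise, all series and identities are taken modulo $q^L$.} We then identify $X$ with the block row $(X_0\ \cdots\ X_{L-1})$ when writing $\|X\|$, $\|X\|_F$, $XX^T$ or $\ip XY$. For blocks with at most $n$ rows, the triangle inequality gives $\|X\|\le\|X\|_H$, $\|X\|_F\le\sqrt n\|X\|_H$ and
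\begin{equation}\label{eq:young}
\|qXY\|_F\le\|XY\|_F\le\min\big\{\|X\|_H\|Y\|_F,\ \|X\|_F\|Y\|_H,\ \sqrt L\|X\|_F\|Y\|_F\big\}.
\end{equation}

\begin{definition}
For a model $\Theta=(A\ B)$, a \emph{$\Theta$-response} is a series $\Psi=(\Psi^x;\Psi^u)$ with $n\times d_x$ coefficients such that $\Psi^x-q\Theta\Psi=I$. It is an affine function $\Psi(M\mid\Theta)$ of its \emph{control part} $M=\Psi^u$, since $\Psi^x=(I-qA)^{-1}(I+qBM)$.
\end{definition}

The surrogate cost of a series $\Psi$ with $n\times d_x$ coefficients is
\[
F(\Psi)=\E\,c\Big(\sum_{i<L}\Psi_i\eta_i\Big),\qquad\eta_i\sim N(0,I)\text{ independent}.
\]
It is convex and $1$-Lipschitz for $\|\cdot\|_F$. We call a model $\Theta$ \emph{close} if $\|\Theta-\Theta_*\|\le\epsilon_0$. The next lemma is proved in Appendix~\ref{app:resp}.

\begin{lemma}\label{lem:transport}
Let $\Theta$ be close and $\Delta=\Theta-\Theta_*$. The map $\Phi\mapsto\Phi^\Delta=\Phi(I-q\Delta\Phi)^{-1}$ is a bijection from $\Theta_*$-responses to $\Theta$-responses, and $\Phi^\Delta=\Phi(I+q\Delta\Phi^\Delta)$. If the control part of either $\Phi$ or $\Phi^\Delta$ has $H$-norm at most $(6+\delta)G$, then for every matrix $D$,
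\[
\|\Phi\|_H,\|\Phi^\Delta\|_H\le K,\qquad\|\Phi^\Delta-\Phi\|_H\le\delta,\qquad\tfrac12\|D\Phi\|_F\le\|D\Phi^\Delta\|_F\le2\|D\Phi\|_F.
\]
The same statements hold for untruncated series.
\end{lemma}

Let $M_*$ minimize $J$ over $\mM$, and let $\Phi_*=\Psi(M_*\mid\Theta_*)$. Then $\|M_*\|_H\le3G$. The cost $J(M_*)$ is given by the formula for $F$ with the untruncated response, so Lemma~\ref{lem:transport} gives $|J(M_*)-F(\Phi_*)|\le\sqrt nKe^{-\ell}$, which is negligible.

\paragraph{Executing a policy:} A policy is a pair $(\Theta,M)$, with $M$ of degree less than $L$. To execute it from time $\tau$, set $\widehat w_{\tau-1}=x_\tau$, set all earlier $\widehat w_t$ to zero, and for $t\ge\tau$ use
\[
u_t=\sum_{i<L}M_i\widehat w_{t-1-i},\qquad\widehat w_t=x_{t+1}-\Theta z_t.
\]
The policy's \emph{planned response} is $\Psi=\Psi(M\mid\Theta)$. Its \emph{true response} is the $\Theta_*$-response $\Phi$ with $\Phi^\Delta=\Psi$.

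\subsection{Algorithm and main result}

\begin{alg}[Frozen-center sampling]\label{alg:main}
Divide time into blocks of $L+1$ steps. For epochs $r=0,1,2,\dots$:
\begin{enumerate}
\item Play independent controls $u_t\sim N(0,I)$ for $\lambda$ blocks. Set $V=\lambda I$.
\item If $r\ge1$, repeat the following until $2^r$ further blocks have been played.
\begin{enumerate}
\item For $i=1,\dots,\ell$, draw standard Gaussian matrices $\Xi_i\in\R^{d_x\times n}$ and $Z_i\in\R^{n\times d_xL}$, and set $\Theta_i=\widehat\Theta_{r-1}+\ell\,\Xi_iV^{-1/2}$.
\item Over all $i$ and all $M$ with $\|M\|_H\le6G$, minimize to accuracy $\delta/T$ the objective
\[
f_i(\Psi)=F(\Psi)+\sigma\ip{Z_i}{V^{-1/2}\Psi},\qquad\Psi=\Psi(M\mid\Theta_i).
\]
\item Execute the selected policy $(\Theta_i,M)$ for $m$ blocks, where $m$ is the smaller of the number of remaining blocks and $\max\{1,\lfloor\|V^{-1/2}\Psi\|_F^{-2}\rfloor\}$. Replace $V$ by $V+m\Psi\Psi^T$.
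\end{enumerate}
\item Let $\widehat\Theta_r$ minimize $\sum_t\|x_{t+1}-\Theta z_t\|^2$, where $t$ ranges over the last steps of the blocks of this epoch.
\end{enumerate}
\end{alg}

The matrix $V$ is built from planned responses, not from observed states. Hence the policies of an epoch and their durations are independent of the disturbances and random controls of that epoch. Note also that the algorithm searches a larger class than $\mM$. The proof makes essential use of this room.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sys} and~\ref{as:cost}, with high probability (in particular, at least $1-1/T$), Algorithm~\ref{alg:main} solves $\tO(n)$ convex programs, keeps $\|z_t\|\le3K^2\sqrt{\ell n}$ for all $t\le T$, and satisfies
\[
R_T\le\tO\big(K\sqrt H\big)\cdot\min\{Hd_u,\,n\}\sqrt T+\tO\big(K^6H^4\big)\cdot n^{4.5}.
\]
\end{theorem}

For $H=\tO(1/\gamma)$, the leading term is $\tO(\kappa^2\beta G\gamma^{-3/2})\min\{d_u/\gamma,n\}\sqrt T$, against $\tO(\kappa^2\beta G\gamma^{-2})d_xd_un\sqrt T$ in \cite{PH}. Our additive term has a lower power of $n$ than theirs, but higher powers of the system constants.

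\subsection{Proof: the key steps}
We let the last epoch run to its end, even if this passes time $T$. Every epoch $r\ge1$ that starts by time $T$ has $2^r\le2T/L$. Define
\[
\mP=\{\Psi(M\mid\Theta_*):\|M\|_H\le(6+\delta)G\},\qquad\mP'=(1-\delta)\mP+\delta\Phi_*.
\]
Then $\Phi_*\in\mP'\subseteq\mP$, and control parts in $\mP'$ have $H$-norm at most $(6-\delta)G$. So, for a close model, Lemma~\ref{lem:transport} shows that
\begin{equation}\label{eq:sandwich}
\{\Phi^\Delta:\Phi\in\mP'\}\subseteq\{\text{responses allowed in step 2(b)}\}\subseteq\{\Phi^\Delta:\Phi\in\mP\}.
\end{equation}
Define the gap and the \emph{slack} by
\[
g(\Phi)=F(\Phi)-\min_{\mP}F,\qquad s=g(\Phi_*)+1/T.
\]
Since $F(\Phi)-F(\Phi_*)=g(\Phi)-s+1/T$, we can afford errors that are small multiples of $s$.

\subsubsection*{One linearization serves all policies}
The function $F$ need not be smooth. However, a change of model multiplies the response on the right, and in such directions the noise does smooth $F$.

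\begin{lemma}\label{lem:smooth}
If $\|\Phi\|_H\le K$, there is a series $\Lambda_\Phi$ with $\|\Lambda_\Phi\|_F\le K$ such that, for every series $E$ with $d_x\times d_x$ coefficients,
\[
0\le F\big(\Phi(I+qE)\big)-F(\Phi)-\ip{\Lambda_\Phi}E\le\tfrac12LK\|E\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $z=\sum_j\Phi_j\eta_j$ and $v_j=\sum_{j<i<L}E_{i-j-1}\eta_i$. By convexity,
\[
F\big(\Phi(I+qE)\big)=\E\,c\Big(z+\sum_{j<L}\Phi_jv_j\Big)\le\frac1L\sum_{j<L}\E\,c(z+L\Phi_jv_j).
\]
Fix $j$ and condition on all $\eta_i$ with $i\ne j$, which fixes $v_j$. The function $h_j(y)=\E_{\eta_j}c(z+\Phi_jy)$ has the form $\E h(y+\eta_j)$ for a $\|\Phi_j\|$-Lipschitz function $h$. Its Hessian is $\E[\nabla h(y+\eta_j)\eta_j^T]$, which has norm at most $\|\Phi_j\|$. Hence
\[
h_j(Lv_j)\le h_j(0)+L\ip{\nabla h_j(0)}{v_j}+\tfrac12L^2\|\Phi_j\|\|v_j\|^2.
\]
We take expectations, use $\E\|v_j\|^2\le\|E\|_F^2$, and average over $j$. This gives the upper bound, with the linear functional $\ip{\Lambda_\Phi}E=\sum_j\E\ip{\nabla h_j(0)}{v_j}$.

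The map $E\mapsto F(\Phi(I+qE))$ is convex, and it is $K$-Lipschitz by \eqref{eq:young}. The upper bound forces every subgradient at zero to equal $\Lambda_\Phi$. The lower bound and the bound on $\|\Lambda_\Phi\|_F$ follow.
\end{proof}

Let $\Lambda_*=\Lambda_{\Phi_*}$. The next lemma lets us use $\Lambda_*$ in place of $\Lambda_\Phi$ throughout $\mP$. The idea is that if the two gradients differed much, we could perturb $\Phi$ and $\Phi_*$ in opposite directions and average them to get a response with cost below the minimum.

\begin{lemma}\label{lem:linear}
If $\|\Delta\|\le\epsilon_0$ and $\Phi\in\mP$, then
\[
\big|F(\Phi^\Delta)-F(\Phi)-\ip{\Lambda_*}{\Delta\Phi}\big|\le\delta\big(g(\Phi)+s\big)+84LK\|\Delta\Phi\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $E=\Delta\Phi^\Delta$. By Lemma~\ref{lem:transport}, $\Phi^\Delta=\Phi(I+qE)$, $\|E\|_H\le\epsilon_0K$ and $\|E\|_F\le2\|\Delta\Phi\|_F$. For $E'=\pm E/\delta$, consider
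\[
X=\tfrac12\Phi(I+qE')+\tfrac12\Phi_*(I-qE').
\]
We have $X^x-q\Theta_*X=\frac12(I+qE')+\frac12(I-qE')=I$, so $X$ is a $\Theta_*$-response. Its control part has $H$-norm at most $\frac12(9+\delta)G+2\epsilon_0K^2/\delta\le6G$, so $X\in\mP$. By convexity and Lemma~\ref{lem:smooth},
\[
2\min_\mP F\le2F(X)\le F(\Phi)+F(\Phi_*)+\ip{\Lambda_\Phi-\Lambda_*}{E'}+LK\|E'\|_F^2.
\]
Using both signs, we get
\[
|\ip{\Lambda_\Phi-\Lambda_*}E|\le\delta\big(g(\Phi)+s\big)+20LK\|E\|_F^2.
\]
Lemma~\ref{lem:smooth} also gives $|F(\Phi^\Delta)-F(\Phi)-\ip{\Lambda_\Phi}E|\le\frac12LK\|E\|_F^2$. Finally, $E-\Delta\Phi=q\Delta\Phi E$, so \eqref{eq:young} gives $|\ip{\Lambda_*}{E-\Delta\Phi}|\le2K\sqrt L\|\Delta\Phi\|_F^2$. Adding the three bounds proves the lemma.
\end{proof}

\subsubsection*{The samples control the estimation error}
Fix $V\succeq\lambda I$. To first order, a draw $(\Xi,Z)$ adds to the objective the Gaussian linear function
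\[
\xi(\Phi)=\ip Y{V^{-1/2}\Phi},\qquad Y=\ell\,\Xi^T\Lambda_*+\sigma Z.
\]
The rows of $Y$ are independent, with covariance $\Sigma=\ell^2\Lambda_*^T\Lambda_*+\sigma^2I$. Note that $\tr\Sigma\le2\ell^2K^2$, with no polynomial factor of the dimension. The \emph{width} $\omega(V)$ is the least $\omega\ge0$ such that
\begin{equation}\label{eq:width}
\Pr\big[\,|\xi(\Phi)|\le\omega+2g(\Phi)\text{ for all }\Phi\in\mP'\,\big]\ge1/2.
\end{equation}
We abbreviate $\nu_V(\Phi)=\omega(V)+g(\Phi)+s$.

\begin{lemma}\label{lem:width}
The width has the following properties.
\begin{enumerate}
\item[(a)] $\omega(V)$ is nonincreasing in $V$, and $\omega(\lambda I)\le1$.
\item[(b)] With probability at least $1/4$, some $\Phi\in\mP'$ has $\xi(\Phi)+2g(\Phi)\le-\omega(V)+2\delta s$.
\item[(c)] With high probability, $|\xi(\Phi)|\le5\sqrt\ell\,\nu_V(\Phi)$ for all $\Phi\in\mP$.
\item[(d)] For all $\Phi\in\mP$, we have $200\,\ell^3nLK\|V^{-1/2}\Phi\|_F^2\le\frac\delta3\nu_V(\Phi)$.
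\end{enumerate}
\end{lemma}

\begin{proof}
(a) The event in \eqref{eq:width} is a symmetric convex condition on $V^{-1/2}Y$, whose covariance is $V^{-1}\otimes\Sigma$. Monotonicity follows from Fact~\ref{f:and}. With probability at least $1/2$ we have $\|Y\|_F\le2\ell K\sqrt n$, and then $|\xi|\le2\ell K^2n/\sqrt\lambda\le1$ on $\mP$.

(b) Let $X=\max_{\mP'}(|\xi|-2g)$. By convexity $\min_{\mP'}g\le\delta s$, so $X\ge-2\delta s$ always. If $\omega(V)>0$, minimality gives $\Pr[X\ge\omega(V)]\ge1/2$. In either case $X\ge\omega(V)-2\delta s$ with probability at least $1/2$. The claim follows because $\xi$ and $-\xi$ have the same law.

(c) Let $\Phi\in\mP$. On the event in \eqref{eq:width}, apply its bound to $(1-\delta)\Phi+\delta\Phi_*$ and to $\Phi_*$. This gives
\[
(1-\delta)|\xi(\Phi)|\le(1+\delta)\omega(V)+2(1-\delta)g(\Phi)+4\delta s.
\]
Thus $\max_\mP|\xi|/\nu_V\le2$ with probability at least $1/2$. The median of $|N(0,1)|$ exceeds $2/3$, so each $\xi(\Phi)$ has standard deviation at most $3\nu_V(\Phi)$. The maximum is therefore a $3$-Lipschitz function of $(\Xi,Z)$, and Fact~\ref{f:conc} applies with $v=\sqrt\ell$.

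(d) The standard deviation of $\xi(\Phi)$ is at least $\sigma\|V^{-1/2}\Phi\|_F$, so $\|V^{-1/2}\Phi\|_F\le3\sqrt{nL}\,\nu_V(\Phi)$. Also $\|V^{-1/2}\Phi\|_F\le K\sqrt{n/\lambda}$. Multiplying these bounds shows that the left side of (d) is at most $600\,\nu_V(\Phi)/\sqrt\ell$, and $\ell$ is large.
\end{proof}

Part (d) explains the small term $\sigma Z$ in the objective: it makes the width dominate all second-order errors.

Let $\omega_r$ be the width of the final matrix $V$ of epoch $r$, and let $\Delta_r=\widehat\Theta_r-\Theta_*$. We call epoch $r$ \emph{good} if all its sampled models are close, $\|\Delta_r\|\le\epsilon_0/2$, and
\begin{equation}\label{eq:good}
|\ip{\Lambda_*}{\Delta_r\Phi}|+170LK\|\Delta_r\Phi\|_F^2\le\delta\big(\omega_r+g(\Phi)+s\big)\qquad\text{for all }\Phi\in\mP.
\end{equation}
Within an epoch we index the passes through step~2 by $j$. Pass $j$ starts with matrix $V_j$ and lasts $m_j$ blocks. Its policy has planned response $\Psi_j$ and true response $\Phi_j$, and $\xi_j$ is the function $\xi$ of the selected draw.

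\begin{lemma}\label{lem:step}
Suppose epoch $r-1$ is good. With high probability, all models sampled in epoch $r$ are close, and every pass has $\Phi_j\in\mP$ and
\begin{equation}\label{eq:step}
17\big(g(\Phi_j)+\omega(V_j)\big)\le20|\xi_j(\Phi_j)|+9s+2\omega_{r-1}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on everything before the draws of pass $j$, and write $V=V_j$ and $\omega=\omega(V)$. With high probability, every draw has $\|\Xi\|\le\sqrt{\ell n}$ and $\sigma\|Z\|_F\le\sqrt{\ell n}$. Its model error $\Delta=\Delta_{r-1}+\ell\,\Xi V^{-1/2}$ then has norm at most $\epsilon_0/2+\sqrt{\ell^3n/\lambda}\le\epsilon_0$. So the models are close, and $\Phi_j\in\mP$ by \eqref{eq:sandwich}.

Fix a draw, with objective $f$, and let $\Phi\in\mP$. Then
\[
f(\Phi^\Delta)-F(\Phi)-\xi(\Phi)=\big[F(\Phi^\Delta)-F(\Phi)-\ip{\Lambda_*}{\Delta\Phi}\big]+\ip{\Lambda_*}{\Delta_{r-1}\Phi}+\sigma\ip Z{V^{-1/2}(\Phi^\Delta-\Phi)}.
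\]
Since $\Phi^\Delta-\Phi=q\Phi\Delta\Phi^\Delta$, the last term has absolute value at most
\[
2\sqrt{\ell nL}\,\|V^{-1/2}\Phi\|_F\|\Delta\Phi\|_F\le\ell nL\|V^{-1/2}\Phi\|_F^2+\|\Delta\Phi\|_F^2.
\]
Moreover, $\|\Delta\Phi\|_F^2\le2\|\Delta_{r-1}\Phi\|_F^2+2\ell^3n\|V^{-1/2}\Phi\|_F^2$. We bound the bracket by Lemma~\ref{lem:linear}, the terms in $\Delta_{r-1}$ by \eqref{eq:good}, and the terms in $\|V^{-1/2}\Phi\|_F^2$ by Lemma~\ref{lem:width}(d). The result is
\begin{equation}\label{eq:obj}
|f(\Phi^\Delta)-F(\Phi)-\xi(\Phi)|\le3\delta g(\Phi)+e,\qquad e=\delta(3s+\omega_{r-1}+\omega).
\end{equation}

With probability at least $1-(3/4)^\ell$, some draw satisfies the event of Lemma~\ref{lem:width}(b). By \eqref{eq:sandwich} and \eqref{eq:obj}, the optimal value in step 2(b) is then at most $\min_\mP F-\omega+2\delta s+e$. The selected value is within $\delta/T\le\delta s$ of the optimum. Applying \eqref{eq:obj} to the selected draw, we get
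\[
(1-3\delta)g(\Phi_j)+\xi_j(\Phi_j)-e\le-\omega+3\delta s+e.
\]
Multiplying by $20$ and rearranging gives \eqref{eq:step}.
\end{proof}

As in the warmup, the next estimation error is dominated by a small multiple of the perturbation. This yields the following lemma, proved in Appendix~\ref{app:ls}.

\begin{lemma}\label{lem:good}
With high probability, every epoch is good.
\end{lemma}

\subsubsection*{Only reachable directions cost regret}
It remains to sum the terms $|\xi_j(\Phi_j)|$. Let
\[
W=\operatorname{range}\big(B_*\ \ A_*B_*\ \cdots\ A_*^{L-2}B_*\big)\times\R^{d_u},\qquad k=\dim W\le\min\{Ld_u,n\}.
\]
The difference of any two $\Theta_*$-responses has all its columns in $W$. The algorithm does not need to know this subspace.

\begin{lemma}\label{lem:potential}
There is a number $\Gamma=O(\ell^2Kk)$, $\Gamma\ge1$, such that with high probability every epoch $r\ge1$ has $O(n\ell)$ passes and satisfies $\sum_jm_j|\xi_j(\Phi_j)|\le\Gamma2^{r/2}$.
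\end{lemma}

\begin{proof}
We work on the event that all sampled models are close. Let $X_j=\sqrt{m_j}V_j^{-1/2}\Psi_j$. Since $\|V_j^{-1/2}\Psi_j\|_F^2\le nK^2/\lambda\le1$, the choice of $m_j$ gives $\|X_j\|_F^2\le1$. It also gives $\|X_j\|_F^2\ge1/2$ for every pass but the last, and each such pass multiplies $\det V$ by at least $3/2$. Throughout the epoch,
\begin{equation}\label{eq:Vrange}
\lambda I\preceq V\preceq\lambda(1+2^r)I,
\end{equation}
so there are $O(n\ell)$ passes.

Let $P_j$ be the orthogonal projection onto $V_j^{-1/2}W$. The matrix $D_j=(I-P_j)V_j^{-1/2}\Phi$ is the same for all $\Phi\in\mP$. Hence both $P_j$ and $D_j$ are determined before the draws of pass $j$. With high probability, every draw satisfies $\|P_jY\|_F^2\le\ell k\tr\Sigma$ and $\ip Y{D_j}^2\le\ell\|D_j\|^2\tr\Sigma$. Together with Lemma~\ref{lem:transport}, this gives
\[
|\xi_j(\Phi_j)|\le\sqrt{2\ell^3}\,K\Big(2\sqrt k\,\|P_jV_j^{-1/2}\Psi_j\|_F+\|D_j\|\Big).
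\]
Since $\sum_jm_j=2^r$, by Cauchy--Schwarz it suffices to prove
\begin{equation}\label{eq:two}
\sum_j\|P_jX_j\|_F^2\le3k\log(1+2^r),\qquad\sum_jm_j\|D_j\|^2\le8\log(1+2^r).
\end{equation}
Let the columns of $Q$ be an orthonormal basis of $W^\perp$. Then $I-P_j=V_j^{1/2}Q(Q^TV_jQ)^{-1}Q^TV_j^{1/2}$. (If $W=\R^n$, then $D_j=0$ and empty determinants equal $1$.)

For the first bound, let $p(V)=\det V/\det(Q^TVQ)$. This is the determinant of a $k\times k$ Schur complement of $V$, so by \eqref{eq:Vrange} it lies between $\lambda^k$ and $\lambda^k(1+2^r)^k$. With $S_j=I+X_j^T(I-P_j)X_j\preceq2I$, the matrix determinant lemma gives
\[
\frac{p(V_{j+1})}{p(V_j)}=\frac{\det(I+X_j^TX_j)}{\det S_j}=\det\big(I+S_j^{-1/2}X_j^TP_jX_jS_j^{-1/2}\big)\ge1+\tfrac12\|P_jX_j\|_F^2.
\]
We take logarithms, use $\log(1+x/2)\ge x/3$ on $[0,1]$, and sum over $j$.

For the second bound, let $\bar m_j=1+\sum_{i<j}m_i$. By Lemma~\ref{lem:transport}, $\Psi_i\Psi_i^T\succeq\frac14\Phi_i\Phi_i^T$. Since $Q^T\Phi_i=Q^T\Phi_*$ and $\lambda\ge K^2$, we get $Q^TV_jQ\succeq\frac14\bar m_jQ^T\Phi_*\Phi_*^TQ$. Hence
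\[
\|D_j\|^2=\|(Q^TV_jQ)^{-1/2}Q^T\Phi_*\|^2\le4/\bar m_j.
\]
Also $m_j\|D_j\|^2\le m_j\|V_j^{-1/2}\Phi_j\|_F^2\le4$. Thus $m_j\|D_j\|^2\le4\min\{1,m_j/\bar m_j\}\le8\log(\bar m_{j+1}/\bar m_j)$, and the sum telescopes. This proves \eqref{eq:two}.
\end{proof}

\subsubsection*{From surrogate costs to regret}
A \emph{run} is either one execution of step~1 or one pass through step~2. For a time $t$ that is not among the first $L$ steps of its run, define
\[
\bar z_t=\sum_{i<L}(\Phi_j)_iw_{t-1-i}\ \ \text{in pass }j,\qquad
\bar z_t=\Big(\sum_{i<L}A_*^i(w_{t-1-i}+B_*u_{t-1-i});\ u_t\Big)\ \ \text{in step 1}.
\]
The next lemma is proved in Appendix~\ref{app:resp}. Its condition on the noise holds with high probability.

\begin{lemma}\label{lem:traj}
As long as all executed models are close, and all disturbances and random controls have norm at most $\sqrt{\ell n}$, we have $\|z_t\|\le3K^2\sqrt{\ell n}$. Moreover, $\|z_t-\bar z_t\|$ is negligible whenever $\bar z_t$ is defined.
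\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the conclusions of Lemmas~\ref{lem:step}--\ref{lem:traj} hold. We first show by induction that
\[
\omega_r\le s+2\Gamma2^{-r/2}.
\]
For $r=0$ this follows from Lemma~\ref{lem:width}(a). For $r\ge1$, average \eqref{eq:step} with weights $m_j2^{-r}$, and use $g\ge0$ and $\omega(V_j)\ge\omega_r$. This gives $17\omega_r\le11s+(20+4\sqrt2)\Gamma2^{-r/2}$, which completes the induction. Substituting the bound on $\omega_{r-1}$ back into \eqref{eq:step} yields
\[
g(\Phi_j)-s\le2|\xi_j(\Phi_j)|+\Gamma2^{-r/2}.
\]

Let $\mathcal T$ be the set of times $t\le T$ that lie in a pass but not in its first $L$ steps, and let $\Phi_{(t)}$ be the true response in use at time $t$. The right side above is nonnegative, so we may sum it over whole epochs:
\[
\sum_{t\in\mathcal T}\big(F(\Phi_{(t)})-F(\Phi_*)\big)\le1+(L+1)\sum_r3\Gamma2^{r/2}=O(\Gamma\sqrt{LT}).
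\]
This is the leading term of the theorem.

Next, condition on the past of an epoch and on its policies and their durations. The linear map from the epoch's disturbances to its vectors $(\bar z_t)_{t\in\mathcal T}$ is block diagonal across passes, and each block is part of a convolution with operator norm at most $K$. So the epoch's sum of $c(\bar z_t)$ is a $K\sqrt T$-Lipschitz function of the disturbances, and its mean is the corresponding sum of $F(\Phi_{(t)})$. By Fact~\ref{f:conc}, the deviations add up to $\tO(K\sqrt T)$ over all epochs, with high probability. Replacing $\bar z_t$ by $z_t$, and $F(\Phi_*)$ by $J(M_*)$, has a negligible effect.

Finally, there are $O(\ell L(\lambda+n\ell))$ steps outside $\mathcal T$. Each has $c(z_t)-F(\Phi_*)\le\|z_t\|+\|\Phi_*\|_F=O(K^2\sqrt{\ell n})$. Together they contribute $\tO(K^6H^4n^{4.5})$. The number of convex programs is $\ell$ per pass, hence $O(n\ell^3)$ in total.
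\end{proof}

\subsection{Polynomial running time}
For each draw, step 2(b) minimizes a convex function of $M$ over a norm ball. When the model is close, the diameter and Lipschitz constant are polynomially bounded. One sample of $(\eta_i)_{i<L}$ and one subgradient of $c$ give an unbiased subgradient with sub-Gaussian norm. Projection onto the ball clips the singular values of each $M_i$, at levels set by a single Lagrange multiplier. Projected stochastic subgradient descent therefore reaches accuracy $\delta/(3T)$, with high probability, in a fixed polynomial number of steps. The $\ell$ resulting values are estimated to the same accuracy by sample averages and then compared. All other steps are linear algebra.

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $d_x\ge2$, $G,H\ge1$ and $T\ge C_1d_u^2$. There are a matrix $A_*$ with $\|A_*\|=1/2$ and a convex $1$-Lipschitz cost such that every algorithm has $\E R_T\ge c_1d_u\sqrt T$ for some $B_*$ with $\|B_*\|\le1$. When $d_u>d_x$, we assume that the algorithm always plays $\|u_t\|\le\sqrt T/d_u$.
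\end{theorem}

To compare this with Theorem~\ref{thm:main}, let Algorithm~\ref{alg:main} play zero forever once $z_t$ is about to leave the ball of radius $3K^2\sqrt{\ell n}$. Its controls are then always bounded, and its regret bound also holds in expectation. So the two theorems match for large $T$, up to logarithms and system constants.

\begin{proof}
Let $d=d_u$ and $k=\min\{d,\lfloor d_x/2\rfloor\}$. The state contains blocks $p,y\in\R^k$ with
\[
p_{t+1}=w_t^p,\qquad y_{t+1}=p_t/2+Bu_t+w_t^y.
\]
Any other coordinates are pure noise. Let $\epsilon^2=d/(3kT)$ and $\alpha=\epsilon\sqrt{d/k}$, so that $\sqrt T/d\le1/\alpha\le\sqrt{3T}$. The cost is $\phi(y)+h(u)$, where
\[
\phi(y)=\sqrt{k+\|y\|^2},\qquad
h(u)=\begin{cases}\alpha\|u\|^2/2,&\|u\|\le1/\alpha,\\ \|u\|-1/(2\alpha),&\text{otherwise.}\end{cases}
\]
Dividing it by $\sqrt2$ makes it $1$-Lipschitz and changes only $c_1$. Let $\psi(v)=\E\phi(v+w)$ for $w\sim N(0,I_k)$. This function is convex and rotation invariant, with $\nabla^2\psi\preceq I/\sqrt k$. So $\nabla\psi(v)$ is $v$ times a scalar in $[0,1/\sqrt k]$. The zero policy has cost $J_0=\E\psi(p/2)\le\frac32\sqrt k$, where $p\sim N(0,I_k)$.

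We may assume that $\|u_t\|\le T^2$ always. Indeed, a larger control costs at least $T^2/2$, which exceeds the expected cost of playing zero from then on, whatever $B$ is.

Draw the entries of $B$ independently from $N(0,\epsilon^2)$. For large $C_1$ we have $\epsilon\sqrt d\le1/100$ and $\epsilon^2\le T^{-1/2}$. Since $\E\|B\|\le2\epsilon\sqrt d$, Fact~\ref{f:conc} gives
\begin{equation}\label{eq:tail}
\E\big[(1+\|B\|)\mathbf 1\{\|B\|>1/2\}\big]\le T^{-4}.
\end{equation}
Given $B$, the expected regret is at most $O(T^3)(1+\|B\|)$. Matrices with $\|B\|>1/2$ thus contribute at most $O(1)$, and it suffices to bound the regret averaged over $B$ from below.

\paragraph{The learner cannot beat the zero policy.} Let $P=\E\sum_{t\le T}h(u_t)$. Given the history at time $t$, the rows of $B$ are Gaussian with covariance $\epsilon^2S_t$, where $S_t=(I+\epsilon^2\sum_{i<t}u_iu_i^T)^{-1}$. The posterior mean $\widehat B_t$ is a function of $(u_i,\,y_{i+1}-p_i/2)_{i<t}$, so it is independent of $p_t$. By the Sherman--Morrison formula and $S_t\preceq I$, playing $u$ lowers $\tr S_t$ by at most
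\[
\min\{1,\epsilon^2\|u\|^2\}\le6\epsilon^2h(u)/\alpha.
\]
This inequality is clear for $\|u\|\le1/\alpha$. Larger controls occur only if $d\le d_x$, and then the right side is at least $3k/d\ge1$. It follows that
\[
\E\|\widehat B_t\|_F^2=k\epsilon^2\,\E\tr(I-S_t)\le6k\epsilon^4P/\alpha.
\]
Let $a_t=\|\widehat B_t^T\nabla\psi(p_t/2)\|$. By independence, $\E a_t^2\le\E\|\widehat B_t\|_F^2/(4k)\le\alpha P/(2T)$. By Jensen's inequality and convexity, the conditional mean of $\phi(y_{t+1})$ is at least $\psi(p_t/2)-a_t\|u_t\|$. The definition of $h$ gives
\[
a_t\|u_t\|\le h(u_t)/2+a_t^2/\alpha+T^2(a_t-1/2)_+.
\]
Since $a_t\le\|\widehat B_t\|$, Jensen's inequality and \eqref{eq:tail} bound the mean of the last term by $T^{-2}$. Summing over $2\le t<T$, the learner's expected total cost is at least
\[
P+(T-2)J_0-P/2-P/2-1\ge TJ_0-3\sqrt k-1.
\]

\paragraph{The best DFC does beat it.} Consider the event that $\|B\|\le10\epsilon\sqrt d$ and $\|B\|_F^2\ge\epsilon^2kd/4$. The first condition fails with probability at most $1/5$, by Markov's inequality. The second fails with probability at most $1/2$, since the median of a $\chi^2_m$ variable exceeds $m/4$. So the event has probability at least $3/10$. On it, the policy $u_t=-\zeta B^Tp_t$ with $\zeta=1/(10\epsilon\sqrt d)$ belongs to $\mM$.

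For $y=p/2+w$ we have $\E[p\mid y]=2y/5$. Hence $\E[\nabla\psi(p/2)p^T]=\mu I$, where
\[
\mu=\frac2{5k}\,\E\frac{\|y\|^2}{\phi(y)}\ge\frac2{5k}\cdot\frac{(\E\|y\|)^2}{\E\phi(y)}\ge\frac2{5k}\cdot\frac{5k/(2\pi)}{3\sqrt k/2}\ge\frac1{5\sqrt k}.
\]
By smoothness of $\psi$ and $h(u)\le\alpha\|u\|^2/2$, the cost $J$ of this policy satisfies
\[
J-J_0\le-\zeta\|B\|_F^2\Big(\mu-\frac{\zeta\|B\|^2}{2\sqrt k}-\frac{\alpha\zeta}2\Big)\le-\frac{\zeta\|B\|_F^2}{10\sqrt k}\le-\frac d{400\sqrt{3T}}.
\]
Outside the event we still have $\min_\mM J\le J_0$. The average regret is therefore at least $3d\sqrt T/(4000\sqrt3)-3\sqrt k-1$, which proves the theorem.
\end{proof}

\section{Extensions}\label{sec:ext}
\paragraph{Locally Lipschitz costs:} Suppose that $c$ is convex and its subgradients have norm at most $\mu$ on the ball of radius $3K^2\sqrt{\ell n}$. The function $c'(z)=\inf_{z'}[c(z')+\mu\|z-z'\|]$ is convex and $\mu$-Lipschitz. It is at most $c$ everywhere and equals $c$ on the ball. Running the algorithm on $c'/\mu$ therefore gives $\mu$ times the bound of Theorem~\ref{thm:main} for $c$. For quadratic forms of bounded norm the leading term becomes $\tO(C)d_u\sqrt{nT}$, which agrees with the optimal LQR rate of \cite{SF} when $d_u\le d_x$.

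\paragraph{Adversarial disturbances:} In nonstochastic control \cite{HKS,SSH}, the disturbances form an arbitrary bounded sequence, and the costs are convex with subgradients that grow at most linearly. Regret is measured against the total cost of the best policy on the same disturbances. We show that the $\tO(T^{2/3})$ bound of \cite{SSH} is tight, even for one fixed and known cost.

\begin{theorem}\label{thm:adv}
Let $d_x=3$, $d_u=1$, $A_*=0$, $e(u)=(|u|-1)_+$ and
\[
c(x,u)=|x^{(1)}+2|+|u-x^{(2)}|+e(u)+e(u)^2.
\]
For every algorithm there are $B_*$ with $\|B_*\|\le2$ and a fixed sequence with $\|w_t\|\le2$ on which the expected regret against DFCs with $H=G=1$ is $\Omega(T^{2/3}/\log T)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\log_2T\rfloor+1$ and $\epsilon=T^{-1/3}/(8m)$. We use the multi-scale random walk of \cite{DDKP}. Let $\rho(t)$ be $t$ minus the largest power of two that divides $t$. Set $W_0=0$ and $W_t=W_{\rho(t)}+\eta_t$, with independent $\eta_t\sim N(0,1/(16m^2))$. By \cite[Lemma~2]{DDKP}, each $W_t$ with $t\le T$ is a sum of at most $m$ increments, and each integer lies in at most $m$ of the intervals $(\rho(t),t]$, $t\le T$. In particular, $\max_t|W_t|\le1$ with probability at least $1-2Te^{-8m}\ge7/8$.

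For a sign $\chi$, let $B_*=(\chi\epsilon,1,0)^T$ and $w_t=(W_t,0,1)^T$. Put $u_0=0$, let $\bar u_t$ be $u_t$ clipped to $[-1,1]$, and let $S_t=\sum_{i\le t}(|u_i-u_{i-1}|+e(u_i)^2)$. The DFC $u_t=-\chi w_{t-1}^{(3)}$ plays $-\chi$ from time $2$ on. If $\max_t|W_t|\le1$, then $x^{(1)}+2\ge0$ along its trajectory. For the learner we use $|x^{(1)}+2|\ge x^{(1)}+2$ and $\chi\epsilon u_t+e(u_t)\ge\chi\epsilon\bar u_t$. The terms $W_t$ cancel, and the regret is at least
\begin{equation}\label{eq:advreg}
\epsilon\sum_{t\le T}(1+\chi\bar u_t)+S_T-4.
\end{equation}

The only informative observations are $o_t=\chi\epsilon u_t+W_t$. With $o_0=0$, they satisfy $o_t-o_{\rho(t)}=\chi\epsilon(u_t-u_{\rho(t)})+\eta_t$. Stop the transcript just before the first observation $o_t$ with $S_t>\epsilon T$. We have
\[
(u_t-u_{\rho(t)})^2\le4|u_t-u_{\rho(t)}|+4e(u_t)^2+4e(u_{\rho(t)})^2.
\]
By the interval property, each difference $|u_i-u_{i-1}|$ is needed for at most $m$ values of $t$, and each $i$ equals $\rho(t)$ for at most $m$ values of $t$. So these squares sum to at most $8m\epsilon T$ before the stop. By the chain rule, the relative entropy between the stopped transcripts for the two signs is at most $32m^2\epsilon^2\cdot8m\epsilon T=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

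Let $\mathcal E_\chi$ be the event that there is no stop and $\chi\sum_t\bar u_t<0$. The two events are disjoint, so for some sign $\chi$ the event $\mathcal E_\chi$ has probability at most $3/4$ under that sign. Outside $\mathcal E_\chi$, the quantity \eqref{eq:advreg} is at least $\epsilon T-4$. With probability at least $1/8$, both $\mathcal E_\chi$ fails and $\max_t|W_t|\le1$. The walk is independent of the learner's randomness, so we can fix a bounded realization for which $\mathcal E_\chi$ fails with probability at least $1/8$. Since \eqref{eq:advreg} is never below $-4$, the expected regret on this realization is at least $\epsilon T/8-4$.
\end{proof}

The terms $e(u)$ only serve to deter very large controls. If the learner must play in $[-1,1]$, they can be dropped, and the same proof applies to a globally Lipschitz cost.

\section{Summary and open questions}
For a known convex cost and Gaussian noise, the minimax regret of online control grows as $d_u\sqrt T$, up to logarithms and system constants, and a polynomial-time algorithm attains this rate. Several questions remain. First, the leading term dominates only once $T$ is a large polynomial in $n$, and we do not know the right additive term. Second, Lemma~\ref{lem:smooth} and our estimation argument both use Gaussian noise. Does the rate persist for other noise distributions? Third, can it be attained for adversarially changing costs, as in \cite{CCKb}? Finally, our method needs offline access to the cost, so the optimal dimension dependence under bandit feedback is still open.

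\appendix

\section{Responses and trajectories}\label{app:resp}

\subsection{Proof of Lemma~\ref{lem:transport}}
The argument is the same with and without truncation. A series with constant term $I$ is invertible. If $\Phi$ is a $\Theta_*$-response, then $\Phi^x-q\Theta\Phi=I-q\Delta\Phi$, so $\Phi^\Delta$ is a $\Theta$-response. Moreover, $I+q\Delta\Phi^\Delta=(I-q\Delta\Phi)^{-1}$. This gives the stated identity and, after exchanging the two models, the inverse map $\Psi\mapsto\Psi(I+q\Delta\Psi)^{-1}$.

Since $H\ge2/\gamma$, we have $\|(I-qA_*)^{-1}\|_H\le\kappa^2\sum_ie^{-\gamma i/2}\le3\kappa^2/\gamma$. For a close model $(A\ B)$, a Neumann series gives $\|(I-qA)^{-1}\|_H\le6\kappa^2/\gamma$, and $\|B\|\le2\beta$. Hence, for every close model, including $\Theta_*$,
\begin{equation}\label{eq:K}
\|M\|_H\le7G\quad\Longrightarrow\quad\|\Psi(M\mid\Theta)\|_H\le7G+\frac{6\kappa^2}\gamma(1+28\beta G)\le K.
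\end{equation}
Suppose the control part of $\Phi$ has $H$-norm at most $(6+\delta)G$. Then $\|\Phi\|_H\le K$, and $X=q\Delta\Phi$ has $\|X\|_H\le2\epsilon_0K\le1/2$. Therefore
\[
\|\Phi^\Delta-\Phi\|_H=\|\Phi X(I-X)^{-1}\|_H\le4\epsilon_0K^2=\delta,
\]
and \eqref{eq:K} applies to $\Phi^\Delta$ as well. If the hypothesis is on $\Phi^\Delta$, we argue in the same way with the inverse map. Finally, $\Phi^\Delta=\Phi(I+q\Delta\Phi^\Delta)$ and $\Phi=\Phi^\Delta(I-q\Delta\Phi)$, where both right factors have $H$-norm at most $2$. The comparison of Frobenius norms follows from $\|XY\|_F\le\|X\|_F\|Y\|_H$. \qed

\subsection{Proof of Lemma~\ref{lem:traj}}
Here series are untruncated. Consider a pass that starts at time $\tau$ with policy $(\Theta,M)$, and imagine that it continues forever. Let
\[
z=\sum_{i\ge0}z_{\tau+i}q^i,\qquad\widehat w=\sum_{i\ge0}\widehat w_{\tau-1+i}q^i,\qquad w'=x_\tau+\sum_{i\ge1}w_{\tau-1+i}q^i.
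\]
The execution rule says that $z^x=\widehat w+q\Theta z$ and $z^u=M\widehat w$, so $z=\Psi\widehat w$. The dynamics say that $z^x=w'+q\Theta_*z$, so $w'=(I+q\Delta\Psi)\widehat w$. Hence $z=\Phi w'$, where $\Phi$ is the untruncated true response. Since $\|\Phi\|_H\le K$,
\[
\|z_t\|\le Ke^{-(t-\tau)/H}\|x_\tau\|+K\sqrt{\ell n},
\qquad
\|z_t-\bar z_t\|\le Ke^{-\ell}\big(\|x_\tau\|+\sqrt{\ell n}\big),
\]
where the second bound is for $t\ge\tau+L$. The first bound also covers the state just after the run. For a run of step~1, both bounds follow by unrolling the dynamics and using $\|A_*^i\|\le\kappa^2(1-\gamma)^i$.

Every run lasts more than $L$ steps, and $Ke^{-\ell}\le1/2$. By induction, every run starts with $\|x_\tau\|\le2K\sqrt{\ell n}$. Substituting this into the two bounds proves the lemma. \qed

\section{Least squares: proof of Lemma~\ref{lem:good}}\label{app:ls}
We use induction on $r$. Condition on a past in which all earlier epochs are good and the noise satisfies the bound in Lemma~\ref{lem:traj}. Condition also on the draws and the solver's randomness in epoch $r$. By Lemma~\ref{lem:step}, we may assume that all its sampled models are close (for $r=0$ there are none). The policies, their durations and the final matrix $V$ are now fixed. The disturbances and random controls of the epoch are still independent standard Gaussians.

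Below, $t$ ranges over the last steps of the epoch's blocks. Each $\bar z_t$ depends only on the random controls and the first $L$ disturbances of its own block. So the vectors $\bar z_t$ are independent centered Gaussians, and they are independent of all the last-step disturbances $w_t$.

\paragraph{The empirical covariance.} The covariance of $\bar z_t$ is at most $K^2I$. It is at least $I$ in step~1, and it equals $\Phi_j\Phi_j^T\succeq\frac14\Psi_j\Psi_j^T$ in pass $j$. Let $\bar V=\sum_t\bar z_t\bar z_t^T$ and $S=\E\bar V$. Then $S\succeq\lambda I$ and $S\succeq V/4$.

For a unit vector $v$, the quantity $v^TS^{-1/2}\bar VS^{-1/2}v$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to $1$ and are at most $K^2/\lambda$. By Bernstein's inequality, the sum is within $1/4$ of $1$ except with probability $2e^{-\Omega(\lambda/K^2)}$. A union bound over a $1/4$-net of the sphere, of size at most $9^n$, gives $\|S^{-1/2}\bar VS^{-1/2}-I\|\le1/2$. So with high probability $\bar V\succeq V/8$.

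\paragraph{The idealized error.} Condition on vectors $\bar z_t$ for which this holds, and let $\bar\Delta=(\sum_tw_t\bar z_t^T)\bar V^{-1}$. Then $\bar\Delta\bar V^{1/2}$ is a standard Gaussian matrix, so with high probability $\|\bar\Delta V^{1/2}\|\le\sqrt{\ell n}$. This gives $\|\bar\Delta\|\le\sqrt{\ell n/\lambda}\le\epsilon_0/4$. By Lemma~\ref{lem:width}(d), it also gives
\[
170LK\|\bar\Delta\Phi\|_F^2\le\tfrac\delta3\nu_V(\Phi)\qquad\text{for all }\Phi\in\mP.
\]
The Gaussian matrix $\bar\Delta^T\Lambda_*$ has covariance $\bar V^{-1}\otimes\Lambda_*^T\Lambda_*\preceq8\ell^{-2}\,V^{-1}\otimes\Sigma$. The right side is the covariance of $\sqrt8\,\ell^{-1}V^{-1/2}Y$. By Fact~\ref{f:and} and Lemma~\ref{lem:width}(c), with high probability,
\[
|\ip{\Lambda_*}{\bar\Delta\Phi}|\le\frac{5\sqrt8}{\sqrt\ell}\,\nu_V(\Phi)\le\tfrac\delta3\nu_V(\Phi)\qquad\text{for all }\Phi\in\mP.
\]

\paragraph{The actual error.} We have $\Delta_r=(\sum_tw_tz_t^T)(\sum_tz_tz_t^T)^{-1}$. By Lemma~\ref{lem:traj}, with high probability both sums have polynomially bounded norms and differ negligibly from their idealized versions. Since $\bar V\succeq I$, the difference $\Delta_r-\bar\Delta$ is negligible. Hence $\|\Delta_r\|\le\epsilon_0/2$. Also, replacing $\bar\Delta$ by $\Delta_r$ changes the left side of \eqref{eq:good} by at most $\delta/(3T)\le\frac\delta3\nu_V(\Phi)$, uniformly over $\mP$. Adding the three terms proves \eqref{eq:good}, so epoch $r$ is good. \qed

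\end{document}
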